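# Optimal Tests for Jumps in Multifractal Random Walks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A price is observed at intervals of length $1/n$, and we want to know whether it has jumped. In a diffusion, the smallest detectable jumps have order $\sqrt{\log n/n}$. We ask what happens when volatility is multifractal. For the driftless log-normal multifractal random walk, with one jump of unknown size at an independent uniform time, the boundary is $n^{-1/2}$ for every intermittency. We find the exact asymptotic power envelope, also for log-infinitely divisible cascades under moment and non-lattice conditions. It is attained by a test that standardizes each return over a window of logarithmic length and uses no model parameter. The same test is valid and rate-optimal for diffusions with positive Hölder continuous volatility. In the multifractal model, the maximum test with a window of length $n^\beta$, $0<\beta<1$, loses a power of $n$, which we compute.

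Keywords: High Frequency Data, Jump, Multifractal Random Walk, Power Envelope.

## 1. INTRODUCTION

Tests for jumps usually rest on the idea that volatility is nearly constant over short periods. Lee and Mykland (2008) use it to standardize each return by its neighbors. Lee and Ploberger (2009) show that $\sqrt{\log n/n}$ is the optimal rate in a diffusion, and that about $\log n$ neighbors suffice to reach it. They argue that such a short window is more robust when volatility changes rapidly. In their model, though, this advantage does not show in the rate. Is there a model in which a short window is necessary, and is it then optimal?

We answer this question for the multifractal random walk of Bacry, Delour and Muzy (2001) and Bacry and Muzy (2003). Its paths are continuous, but its volatility fluctuates equally on all time scales and produces bursts that look like jumps. One might expect jumps to be harder to find there. In the log-normal case the opposite is true: a jump of the order of one standard deviation of a return is detected with nontrivial power.

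The existing theory of maximum tests gives Gumbel limits and needs a spot volatility with some regularity; see Palmes and Woerner (2016), Bibinger (2024) and Ma and Feng (2026). Duvernet, Robert and Rosenbaum (2010) and Aït-Sahalia and Jacod (2018) test whether a process is an Itô semimartingale at all. Muzy, Bacry and Kozhemyak (2006) study unstandardized multifractal extremes, and Sornette, Malevergne and Muzy (2003) compare endogenous and exogenous shocks. We know of no earlier power bound or optimal jump test under a multifractal null.

## 2. LOCAL POWER BOUND

We use the construction of Barral and Jin (2014). Give the set of bounded intervals $(a,b)$ the measure $\nu=(b-a)^{-2}\,da\,db$. Let $\Lambda$ be an independently scattered random measure on this set with $Ee^{p\Lambda(A)}=e^{\psi(p)\nu(A)}$, and put $\zeta(p)=p-\psi(p)$.

**Assumption A.** *The function $\psi$ is finite on $\mathbb R$, $\psi(1)=0$, and $\zeta(q)=1$ for some $q>1$. Either $\Lambda$ has a Gaussian component, or its Lévy measure is not concentrated on a lattice $x\mathbb Z$.*

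Then $\zeta$ is strictly concave, with its maximum at some $\theta\in(1,q)$. We write
$$\kappa=\zeta(\theta)>1,\qquad m=\zeta'(0),\qquad v=\sqrt{\psi''(0)},\qquad \rho=\tfrac12\,(m-1/q).$$
The main example is the log-normal model $\psi(p)=\gamma^2p(p-1)/2$ with $0<\gamma^2<2$. There $q=2/\gamma^2$, $m=1+\gamma^2/2$ and $v=\gamma$, so that $\rho=1/2$.

Let $V(I)$ be the set of intervals containing $I$. Let $V(t)$ be the set of those containing the point $t$, and $V_\varepsilon(t)$ the set of those among them that are longer than $\varepsilon$. The random measure $M_I$ on $I$ is the limit, as $\varepsilon\to0$, of the measures with density $\exp\Lambda(V_\varepsilon(t)\setminus V(I))$. Put $Z_I=M_I(I)/|I|$.

We use the following results of Barral and Jin (2014, Section 1). For $J\subset I$ we have $\nu(V(J)\setminus V(I))=\log(|I|/|J|)$, and on $J$
$$\frac{M_I}{|I|}=G_{J,I}\frac{M_J}{|J|},\qquad G_{J,I}=\frac{|J|}{|I|}e^{\Lambda(V(J)\setminus V(I))},\qquad EG_{J,I}^p=\Big(\frac{|J|}{|I|}\Big)^{\zeta(p)}.\tag{1}$$
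The measure $M_J$ has no atoms. It depends only on the intervals with an endpoint in $J$, so it is independent of $G_{J,I}$. The law of $Z=Z_J$ does not depend on $J$, and
$$EZ=1,\qquad EZ^p<\infty\ \ (-\infty<p<q),\qquad \lim_{u\to\infty}u^qP(Z>u)=d\in(0,\infty).\tag{2}$$

Our null is the multifractal random walk
$$X_t=W\big(M_{[0,1]}([0,t])\big),\qquad 0\le t\le1,$$
where $W$ is an independent Brownian motion. There is no drift, leverage or noise. The alternative adds a jump of size $c_n\xi$ at a uniform time $t_0$, where $X$, $\xi$ and $t_0$ are independent. We parametrize
$$c_n=n^{-\rho}\exp\big(h_n\sqrt{\log n}\big),\qquad h_n\to h\in[-\infty,\infty].\tag{3}$$

The process is observed at the times $i/n$. Call $I_i=[(i-1)/n,i/n]$ a cell. By (1), the returns under the null are
$$r_i=\sqrt{s_iZ_i}\;z_i,\qquad s_i=G_{I_i,[0,1]},\quad Z_i=Z_{I_i},$$
with standard normal $z_i$ that are independent of each other and of $\Lambda$. In particular $Er_i^2=1/n$. With $\Phi$ the normal distribution function, put
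$$\Pi(h)=\alpha+(1-\alpha)\,\Phi(2h/v).$$
Under Assumption A we show three things.

1. If $\xi$ has a bounded density, no test of level $\alpha$ has limiting power above $\Pi(h)$.
2. One test, which does not depend on $\psi$, has limiting power $\Pi(h)$.
3. Among maximum tests whose window length $l$ tends to infinity and is at most $n^{1-\varepsilon}$, the envelope is attained exactly when $\log l=o(\sqrt{\log n})$.

The exponent $\rho$ has a simple origin. A typical return has size $n^{-m/2}$, and the strongest burst exceeds its surroundings by a factor $n^{1/(2q)}$. A jump must beat the product. In the log-normal model the two effects of $\gamma$ cancel.

We need two preliminary observations. First, write
$$\log s_i=-m\log n+v\sqrt{\log n}\,N_i.$$
As $\log s_i$ is the value of a Lévy process at time $\log n$, $N_i$ is asymptotically standard normal. If $|i-j|\ge\varepsilon n$, the sets defining $s_i$ and $s_j$ overlap in measure at most $\log(1/\varepsilon)$, so $N_i$ and $N_j$ are asymptotically independent. By Chebyshev's inequality,
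$$n^{-1}\#\{i:N_i\le x\}\to\Phi(x)\quad\text{in probability.}\tag{4}$$

Second, let $\mathcal G$ be generated by $\Lambda$ on the intervals that lie in no single cell. The $s_i$ are $\mathcal G$-measurable, and given $\mathcal G$ the pairs $(Z_i,z_i)$ are independent. Their conditional laws are random, with a distribution that does not depend on $n$ or $i$.

**THEOREM 2.1.** *Suppose that Assumption A and (3) hold and that $\xi$ has a bounded density. If the size of a sequence of tests converges to $\alpha$, then the upper limit of its power is at most $\Pi(h)$. The tests may depend on $\psi$, $c_n$ and the law of $\xi$.*

*Proof.* We reveal $\mathcal G$ and use a truncated second moment argument, in the manner of Ingster (1997). Given $\mathcal G$, the variable $y_i=\sqrt{Z_i}z_i$ has a symmetric unimodal density $f_i$. By (2), $f_i(0)=E[(2\pi Z_i)^{-1/2}\mid\mathcal G]$ is finite.

For $x\ge1$ and $w>1$, Lemma A.2 gives
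$$2wxf_i(x)\ge P(x<|y_i|\le wx\mid\mathcal G)\ge(2^{-q}A_i-w^{-2q}H_i^q)\,x^{-2q}.$$
Taking $w$ large, we obtain for all real $x$
$$f_i(x)\ge B_i(1+|x|)^{-2q-1},$$
where $B_i>0$ is $\mathcal G$-measurable and its law does not depend on $n$ or $i$.

Let $t_i=c_n/\sqrt{s_i}$, and let $g_i$ be the conditional density of $y_i+t_i\xi$. Then $g_i\le\min(f_i(0),C/t_i)$. The likelihood ratio is
$$L_n=\frac1n\sum_i\frac{g_i(y_i)}{f_i(y_i)}.$$
Fix $K$ and put $t^*=n^{1/(2q)}$. Let $\ell_i$ equal $g_i(y_i)/f_i(y_i)$ on the event
$$t_i\le t^*/\log n,\qquad B_i\ge1/K,\qquad f_i(0)\le K,\qquad |y_i|\le K(1+t_i),$$
and zero otherwise. On this event
$$\ell_i\le C_K(1+t_i)^{2q}=o(n)\tag{5}$$
uniformly. Since $E[\ell_i\mid\mathcal G]\le1$, the conditional variance of $n^{-1}\sum\ell_i$ tends to zero.

Moreover $E[\ell_i\mid\mathcal G]\ge1\{t_i\le t^*/\log n\}-e_i$, where
$$e_i=1\{B_i<1/K\text{ or }f_i(0)>K\}+P(|y_i|>K\text{ or }|\xi|>K\mid\mathcal G).$$
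The mean of $e_i$ does not depend on $n$ or $i$, and tends to zero as $K\to\infty$. Finally,
$$2\log(t_i/t^*)=\sqrt{\log n}\,(2h_n-vN_i).$$
By (4), the fraction of indices with $t_i\le t^*/\log n$ therefore converges to $1-\Phi(2h/v)$.

Letting $n\to\infty$ and then $K\to\infty$, we get $E\big(1-\Phi(2h/v)-L_n\big)^+\to0$ under the null. The probability that a test $\varphi_n$ misses the jump is thus
$$E[L_n(1-\varphi_n)]\ge(1-\Phi(2h/v))(1-\alpha)-o(1).\qquad\square$$

For our test we keep the ratios of Lee and Ploberger:
$$\tau_i=r_i^2/\widehat\sigma_i^2,\qquad \widehat\sigma_i^2=(r_{i-1}^2+\dots+r_{i-l}^2)/l,\qquad l<i\le n.$$
Their null distribution depends on $\psi$, so we calibrate the largest ratio by the next few. Let $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$ be the ordered values, fix $k\ge1$, and put $D_j=j\log(\tau_{(j)}/\tau_{(j+1)})$. We reject when
$$T_n=\frac{D_1}{D_2+\dots+D_{k+1}}>\alpha^{-1/k}-1.\tag{6}$$
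Calibration by top spacings is a classical idea; see Weissman (1978), Bardet and Dimby (2015) and, for jumps in diffusions, Bibinger (2024).

## 3. CRITICAL VALUE AND POWER OF THE TEST

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. We say that an event is *overwhelming* if its complement has probability $O(n^{-p})$ for every $p$.

We use the following consequence of Arratia, Goldstein and Gordon (1989, Theorem 1). Let $Y_1,\dots,Y_n$ be identically distributed and $L$-dependent, with $L=o(n)$. Suppose that, for every $x>0$,
$$nP(Y_i>x)\to1/x,\qquad nL\max_{0<|i-j|\le L}P(Y_i>x,Y_j>x)\to0.\tag{7}$$
Then the largest values of the $Y_i$ converge jointly in law to $1/\Gamma_1,1/\Gamma_2,\dots$

**LEMMA 3.1.** *Suppose that Assumption A holds, $l\to\infty$ and $\log l=o(\log n)$. There are constants*
$$a_n=n^{1/q}\,l^{\,1-\kappa/q+o(1)}$$
*such that, under the null, $nP(\tau_i>xa_n)\to x^{-q}$ for $x>0$, and the $\tau_{(j)}/a_n$ converge jointly in law to $\Gamma_j^{-1/q}$, $j=1,2,\dots$*

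*Proof.* The first claim is Lemma A.5, with $a_n=(nb_n)^{1/q}$.

By (1), $\tau_i$ depends on $\Lambda$ only through $M_{\mathcal W_i}$, where $\mathcal W_i=I_{i-l}\cup\dots\cup I_i$. Let $L=\lceil n^\eta\rceil$ with a small $\eta>0$. Define $\tau_i^\circ$ like $\tau_i$, after setting $\Lambda$ to zero on all intervals longer than $L/n$. The sequence $\tau_i^\circ$ is $3L$-dependent.

The deleted intervals with an endpoint in $\mathcal W_i$ have measure at most $2(l+1)/L$. Lemma A.1 therefore gives
$$|\log(\tau_i/\tau_i^\circ)|\le2\omega_i,\tag{8}$$
where the family $(\omega_i)$ is independent of $(\tau_i^\circ)$, and $E[e^{2q\omega_i};\omega_i>\varepsilon]\le n^{-\eta/2+o(1)}$.

By this independence and Lemma A.4(a), uniformly in $u>0$,
$$P(\tau_i^\circ>u)\le2P(\tau_i>e^{-2}u)\le n^{o(1)}u^{-q}.$$
Hence
$$P\big(\omega_i>\varepsilon,\ \max(\tau_i,\tau_i^\circ)>xa_n\big)\le n^{o(1)}a_n^{-q}n^{-\eta/2}=o(1/n).$$
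It follows that $nP(\tau_i^\circ>xa_n)\to x^{-q}$, and that it suffices to prove the second claim for the $\tau_i^\circ$.

By Lemma A.3, the event $\tau_i\le n^\eta Z_iz_i^2$ is overwhelming. So for $i\ne j$, (8) and (14) below give
$$P(\tau_i^\circ>xa_n,\tau_j^\circ>xa_n)\le2P(\tau_i>e^{-2}xa_n,\tau_j>e^{-2}xa_n)\le n^{-q'(1/q-\eta)+o(1)},$$
with a fixed $q'>q$. For small $\eta$ this is $o(1/(nL))$. Thus (7) holds for $Y_i=(\tau_i^\circ/a_n)^q$. $\square$

In particular, with these windows, critical values of order $\log n$ reject the continuous multifractal null with probability tending to one. The calibration (6) repairs this.

**THEOREM 3.2.** *Suppose that Assumption A holds, $l\to\infty$ and $\log l=o(\sqrt{\log n})$. Then the size of the test (6) converges to $\alpha\in(0,1)$. If (3) holds and $P(\xi=0)=0$, its power converges to $\Pi(h)$.*

*Proof.* The variables $j\log(\Gamma_{j+1}/\Gamma_j)$ are independent and standard exponential. By Lemma 3.1 they are the joint limits of the $qD_j$. Hence $P(T_n>x)\to(1+x)^{-k}$, which gives the size.

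Let $\iota$ be the cell of the jump; we may assume $\iota>l$. Write $\tau_i$ for the ratios without the jump and $\widetilde\tau_i$ for those with it. They differ only for $\iota\le i\le\iota+l$. With $\tau^*=c_n^2\xi^2/\widehat\sigma_\iota^2$ we have
$$\big|\sqrt{\widetilde\tau_\iota}-\sqrt{\tau^*}\big|\le\sqrt{\tau_\iota},\qquad \max_{\iota<i\le\iota+l}\widetilde\tau_i/\tau_i=O_P(1).\tag{9}$$
For the second relation, note that $\log|z_\iota|$ has a bounded density. Therefore $P(|r_\iota+c_n\xi|<\delta|r_\iota|)\le C\delta$ for $\delta<1/2$.

Since $\iota$ is independent of $X$ and $(l+1)P(\tau_i>\varepsilon a_n)\to0$, the values $\tau_\iota,\dots,\tau_{\iota+l}$ are uniformly $o_P(a_n)$. So, as far as the top order statistics are concerned, the jump just inserts one new value near $\tau^*$.

By Lemma A.3, $\log\widehat\sigma_\iota^2=\log s_\iota+(m-1+o_P(1))\log l$. Hence
$$\log(\tau^*/a_n)=\sqrt{\log n}\,(2h_n-vN_\iota)-\big(m-\kappa/q+o_P(1)\big)\log l.\tag{10}$$
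The last term is $o_P(\sqrt{\log n})$. Outside an event of vanishing probability, there are thus two cases.

- If $N_\iota>2h/v$, the top $k+2$ order statistics are unchanged, and so is the decision.
- If $N_\iota<2h/v$, then $D_1$ diverges while $D_2,\dots,D_{k+1}$ stay bounded in probability, and we reject.

By (4), the conditional probability of the second case, given $\Lambda$ and $W$, converges to $\Phi(2h/v)$. The power therefore converges to $\Phi(2h/v)+\alpha(1-\Phi(2h/v))=\Pi(h)$. $\square$

In the log-normal model, a jump $\xi/\sqrt n$ is thus detected with limiting probability $(1+\alpha)/2$, for every $\gamma$.

For other cascades, $2\rho-1=g(0)-g(q)$, where $g(p)=\psi(p)/(p(p-1))$ is the second divided difference of $\psi$ at $0,1,p$. So $\rho<1/2$ if $\psi'''>0$, and $\rho>1/2$ if $\psi'''<0$. The latter holds if $\Lambda$ has a Gaussian part and jumps that are all negative. Jumps polynomially smaller than $n^{-1/2}$ are then detected with power tending to one.

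The user need not know whether volatility is multifractal.

**THEOREM 3.3.** *Let $dX_t=\mu_tdt+\sigma_tdW_t$, where $\mu$ and $\sigma$ are progressively measurable, $\mu$ has bounded paths, and $\sigma$ has positive paths that are Hölder continuous of some fixed order. Suppose that $c\log n\le l\le(\log n)^C$ for constants $c,C>0$. Then the size of the test (6) converges to $\alpha$. For every $\varepsilon>0$, its power converges to one against a jump at an independent uniform time $t_0$ of absolute size at least*
$$(1+\varepsilon)\,\sigma_{t_0}\sqrt{l(n^{2/l}-1)/n}.$$

The proof is in Appendix B. Here $l(n^{2/l}-1)$ is of order $\log n$. It is asymptotic to $2\log n$, the value stated by Lee and Ploberger, only when $l/\log n\to\infty$. The choice $l=\lceil(\log n)^2\rceil$ gives this value and also satisfies Theorem 3.2.

## 4. POWER OF COMPETING TESTS

We first consider the maximum test, which rejects when $\tau_{(1)}>K_n$. We give it the correct critical value for the multifractal null and vary the window. For $0<\beta<1$ put
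$$\Theta(\beta)=\min_{0<p\le q}\frac{1-\beta\zeta(p\wedge\theta)}{p},\qquad \rho(\beta)=\frac{(1-\beta)m-\Theta(\beta)}2.$$
Strict concavity gives $\zeta(p\wedge\theta)<pm$. Therefore $\rho(\beta)<\rho$ and $m-\kappa/q>0$.

**THEOREM 4.1.** *Suppose that Assumption A holds, $P(\xi=0)=0$, $l\to\infty$ and $\log l/\log n\to\beta\in[0,1)$. Let the constants $K_n$ be such that the size of the maximum test converges to $\alpha\in(0,1)$.*

*(a) Let $\beta=0$ and $\log l/\sqrt{\log n}\to w\in[0,\infty]$. If (3) holds with finite $h$, the power converges to $\Pi\big(h-(m-\kappa/q)w/2\big)$.*

*(b) Let $\beta>0$ and $c_n=n^{-\rho'+o(1)}$. The power converges to one if $\rho'<\rho(\beta)$, and to $\alpha$ if $\rho'>\rho(\beta)$.*

*Proof.* In case (a), Lemma 3.1 shows that $K_n/a_n$ has a finite positive limit. The claim then follows from (4), (9) and (10), as in Theorem 3.2. Part (b) is proved in Appendix C. $\square$

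In the log-normal model,
$$2\rho(\beta)=\begin{cases}1-\beta(2+\gamma^2)(6-\gamma^2)/16,&\beta\le8\gamma^2/(2+\gamma^2)^2,\\[2pt] 1+\gamma^2/2-\gamma\sqrt{2\beta},&\text{otherwise.}\end{cases}$$
For $\gamma^2=0.1$, a window of length $\sqrt n$ needs jumps of about $n^{-0.367}$ instead of $n^{-1/2}$. This is the order of window associated with the Lee–Mykland test, although we have not analyzed its bipower denominator.

There is one competitor that beats our test. Lee and Ploberger prove their bound for a jump of exactly known size. In a diffusion this knowledge does not change the rate. Here it does, because a burst is unlikely to hit a prescribed size. Put
$$\rho^*=\frac m2-\frac1{2q+1}>\rho.$$
In the log-normal model, $\rho^*=1/2+\gamma^4/(16+4\gamma^2)$.

**THEOREM 4.2.** *Suppose that Assumption A holds, $\xi=1$, and (3) holds with $\rho^*$ in place of $\rho$. Among tests that may depend on $\psi$ and $c_n$, and whose size converges to $\alpha$, the best limiting power is $\Pi(h)$.*

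*Proof.* For the bound, repeat the proof of Theorem 2.1 with $t^*=n^{1/(2q+1)}$. We now only have $g_i\le f_i(0)$, so (5) becomes $\ell_i\le C_K(1+t_i)^{2q+1}=o(n)$. The rest is unchanged.

To attain the bound, let $l=\lceil\log n\rceil$ and $\lambda_n=\exp((\log n)^{1/3})$. Reject if, for some $i>l$,
$$\widehat\sigma_i\le c_n/(t^*\lambda_n)\quad\text{and}\quad|r_i-c_n|\le\lambda_n\widehat\sigma_i.\tag{11}$$
We use $\mathcal G_i$, $H_i$ and $U_i=s_i/(l\widehat\sigma_i^2)$ from Appendix A. Under the null, unimodality and Lemma A.2 bound the conditional density of $r_i$ on $[c_n/2,\infty)$, given $\mathcal G_i$, by $C(H_is_i)^qc_n^{-2q-1}$. The conditional probability of (11) is therefore at most
$$C\lambda_n(lH_iU_i)^q\big(t^*\lambda_n\big)^{-2q-1}=C\lambda_n^{-2q}\,n^{-1}(lH_iU_i)^q.$$
By Lemmas A.2 and A.3 and Hölder's inequality, $E(H_iU_i)^q$ is bounded. So the size is $O(l^q\lambda_n^{-2q})\to0$.

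At the cell of the jump, the second condition in (11) says that $\tau_\iota\le\lambda_n^2$. By Lemma A.4(a), its probability tends to one. By Lemma A.3, the probability of the first condition tends to $\Phi(2h/v)$. Rejecting in addition with independent probability $\alpha$ attains $\Pi(h)$. $\square$

All these results are asymptotic. The expansions are in $\sqrt{\log n}$, so convergence should be expected to be slow, particularly for small $\gamma$. We make no claim about finite samples.

## APPENDIX A. MULTIFRACTAL RETURNS FOR SMALL AND LARGE VALUES

Assumption A is in force. In the Gaussian case, moments of ratios of neighboring masses appear in Astala et al. (2011). The idea that a large mass comes from one small region is used by Rhodes and Vargas (2019) and Wong (2020). We need conditional versions that are uniform in the window.

**Lemma A.1.** *Let $\mathcal N$ be a set of intervals, with lengths bounded away from zero, each having exactly one endpoint in $J$. Suppose that $\nu(\mathcal N)\le2$. Define $M_J^\circ$ like $M_J$, with $\Lambda$ set to zero on $\mathcal N$, and let $\omega=\sup_{t\in J}|\Lambda(V(t)\cap\mathcal N)|$. Then $M_J^\circ$ is independent of $\omega$, and for $p,\varepsilon>0$*
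$$e^{-\omega}M_J^\circ\le M_J\le e^{\omega}M_J^\circ,\qquad Ee^{p\omega}\le C_p,\qquad E[e^{p\omega};\omega>\varepsilon]\le C_{p,\varepsilon}\,\nu(\mathcal N)^{1/2}.$$

*Proof.* Before passing to the limit, the two densities differ by the factor $\exp\Lambda(V(t)\cap\mathcal N)$. This gives the first bound. Independence holds because $\Lambda$ is independently scattered.

Split $\mathcal N$ according to which endpoint lies in $J$. For each part, the set $V(t)\cap\mathcal N$ is monotone in $t$. So $\omega$ is at most the sum of the absolute maxima of two Lévy processes run up to time $\nu(\mathcal N)$. Doob's inequality gives $Ee^{p\omega}\le C_p$ and $E\omega^2\le C\nu(\mathcal N)$. The last bound follows from the Cauchy–Schwarz inequality. $\square$

We apply this inside a cell $I$, rescaled to $[0,1]$. For $J\subset I$, let $\mathcal N_J$ be the set of intervals with one endpoint in $J$ and the other outside $I$. Then $\nu(\mathcal N_J)\le2|J|/\operatorname{dist}(J,\partial I)$.

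Write $G_J=G_{J,I}$, and let $\omega_J$ and $Z_J^\circ=M_J^\circ(J)/|J|$ be as in Lemma A.1. The variables $G_J$ and $\omega_J$ are independent. Moreover, $Z_J^\circ$ is independent of $G_J$ and of $\Lambda$ on the intervals not contained in $I$, taken jointly. We claim that
$$\begin{aligned}&P(Z_J^\circ>u)\le Cu^{-q}&&\text{if }\nu(\mathcal N_J)\le2,\\ &u^qP(Z_J^\circ>u)\to d&&\text{as }u\to\infty\text{ and }\nu(\mathcal N_J)\to0.\end{aligned}\tag{12}$$
Indeed, $P(Z>u)\ge P(\omega_J\le x)P(Z_J^\circ>e^xu)$. With (2), large $x$ gives the first claim, and small $x$ gives the upper half of the second. The lower half follows from
$$P(Z>u)\le P(Z_J^\circ>e^{-\varepsilon}u)+Cu^{-q}E[e^{q\omega_J};\omega_J>\varepsilon].$$

Fix $q'\in(q,2q)$ with $\zeta(q')>0$. Let $\mathcal G_i$ be generated by $\Lambda$ on the intervals not contained in $I_i$ and by the $z_j$, $j\ne i$. The conditional law of $(Z_i,z_i)$ is the same given $\mathcal G_i$ as given $\mathcal G$.

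**Lemma A.2.** *There are variables $A_i>0$ and $H_i$, with laws that do not depend on $n$ or $i$, such that $EH_i^{q'}<\infty$ and, for $u>0$,*
$$P(Z_i>u\mid\mathcal G)\le(H_i/u)^q,\qquad A_i(1+u)^{-q}\le P(Z_iz_i^2>u\mid\mathcal G)\le(H_i/u)^q.\tag{13}$$
*They depend only on $\Lambda$ on the intervals with exactly one endpoint in $I_i$. Moreover, for $i\ne j$,*
$$P(Z_iz_i^2>u,\,Z_jz_j^2>u)\le Cu^{-q'},\qquad P(s_iZ_i>u,\,s_jZ_j>u)\le Cu^{-q'}.\tag{14}$$

*Proof.* Partition the rescaled cell into the intervals $J=[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Then $\nu(\mathcal N_J)\le2$ and $Z_i=\sum_JG_JZ_J$. By (12),
$$P(G_JZ_J>u\mid\mathcal G)\le C(w_J/u)^q,\qquad w_J^q=E[(G_Je^{\omega_J})^q\mid\mathcal G].$$
Jensen's inequality and (1) give $\|w_J\|_{q'}\le C|J|^{\zeta(q')/q'}$, which is summable.

Let $\pi=P(Z_i>u\mid\mathcal G)$. Integrating the tail bounds, and using $q>1$, gives
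$$u\pi\le\sum_JE[G_JZ_J;Z_i>u\mid\mathcal G]\le C\pi^{1-1/q}\sum_Jw_J.$$
This proves both upper bounds in (13), with $H_i=C\sum_Jw_J$ and $C$ large enough to absorb $E|z_i|^{2q}$.

For the lower bound, fix a central interval $J$ so short that (12) implies $P(Z_J^\circ>u)\ge c(1+u)^{-q}$ for all $u>0$. As $Z_i\ge G_Je^{-\omega_J}Z_J^\circ$, we can take
$$A_i=c\,E\big[\min(1,G_Je^{-\omega_J}z_i^2)^q\mid\mathcal G\big].$$

For (14), use conditional independence, the bound $\min(1,x^q)\le x^{q'/2}$ and the Cauchy–Schwarz inequality. In the second case, note that $E(s_iH_i)^{q'}=n^{-\zeta(q')}EH_i^{q'}\le C$. $\square$

We turn to the denominator. Put
$$U_i=\frac{s_i}{l\widehat\sigma_i^2},\qquad R=\log(l+1),\qquad S_i(w)=\log G_{I_i,\,[(i-e^w)/n,\ i/n]}\quad(0\le w\le R).$$
Then $\tau_i=lU_iZ_iz_i^2$, and $U_i$ is $\mathcal G_i$-measurable. The process $S_i$ is a Lévy process with $Ee^{pS_i(w)}=e^{-\zeta(p)w}$. It depends only on $\Lambda$ on $V(I_i)$, which is independent of $(Z_i,z_i,A_i,H_i)$.

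**Lemma A.3.** *Let $l\to\infty$. Then $U_i\le\min(1,e^{S_i(R)})\,\Xi_i$, where $\limsup E\,\Xi_i^p<\infty$ for every $p>0$. Furthermore,*
$$E\big[1/U_i\mid\Lambda\text{ on }V(I_i)\big]\le\int_0^Re^{-S_i(w)}dw,\tag{15}$$
*and $\log U_i=-(m+o_P(1))\log l$.*

*Proof.* Let $\mathcal W=I_{i-l}\cup\dots\cup I_i$. By (1), $U_i=e^{S_i(R)}\Xi'$, where
$$1/\Xi'=\sum_{j=1}^l z_{i-j}^2\,M_{\mathcal W}(I_{i-j})/|\mathcal W|.$$
Fix an integer $b\le l$ and split these $l$ cells into $b$ blocks $B$ of nearly equal length. Then $1/\Xi'=\sum_BG_{B,\mathcal W}Z_B\chi_B$, where each $\chi_B$ is a convex combination of the $z_j^2$ in its block.

Given $\Lambda$, the $\chi_B$ are independent, and Jensen's inequality bounds the conditional mean of $\chi_B^{-1/4}$ by $E|z_1|^{-1/2}$. A sum of positive terms is at least their geometric mean. So by Hölder's inequality, (1) and (2),
$$E(\Xi')^{b/4}\le C_b\max_BE(G_{B,\mathcal W}Z_B)^{-b/4}\le C_b'.$$
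Also, $U_i$ decreases in $l$. At $l=b$ it has a finite moment of order $b/8$, by the last bound and the Cauchy–Schwarz inequality. Since $b$ is arbitrary, $\Xi_i=\max(\Xi',U_i)$ has the required properties.

For $t$ to the left of $I_i$, the approximating density of $M_{[0,1]}/s_i$ at $t$ is
$$n\exp\big\{\Lambda(V_\varepsilon(t)\setminus V(I_i))-\Lambda(V(I_i)\setminus V(t))\big\}.$$
The first exponential factor has mean one and is independent of $\Lambda$ on $V(I_i)$. Fatou's lemma and the substitution $t=(i-e^w)/n$ give (15).

Finally, $\sup_{w\le R}|S_i(w)+mw|=o_P(R)$ and $m>0$. The last claim follows from the upper bound on $U_i$ and from (15). $\square$

Put $\Delta(p)=\zeta(p)-p\zeta'(p)$. This function increases from $0$ to $\kappa$ on $[0,\theta]$.

**Lemma A.4.** *Let $l\to\infty$.*

*(a) For $0<p\le q$, uniformly in $x>0$, $P(\tau_i>lx)\le l^{-\zeta(p\wedge\theta)+o(1)}x^{-p}$.*

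*(b) Fix $p\in(0,\theta]$ and $\varepsilon>0$, and let*
$$E_i=\{S_i(w)\ge-\zeta'(p)w-\varepsilon R\ \text{ for all }w\le R\}.$$
*For large $l$ we have $P(E_i)\ge l^{-\Delta(p)-2p\varepsilon}$. There is an event $F_i\subset E_i$ on which $U_i\ge l^{-\zeta'(p)-2\varepsilon}$, and such that*
$$P(F_i,\ Z_iz_i^2>x)\ge cP(E_i)\,x^{-q}\qquad(x\ge1).$$

*Proof.* (a) By (13), the probability is at most $x^{-p}E(H_iU_i)^p$. By Lemma A.3 and the independence of $H_i$ and $S_i$,
$$E(H_iU_i)^p\le l^{p\varepsilon}\,EH_i^p\;Ee^{(p\wedge\theta)S_i(R)}+E[(H_i\Xi_i)^p;\Xi_i>l^\varepsilon].$$
By Hölder's inequality, the last term is smaller than any power of $l$.

(b) Change the measure by the density $e^{pS_i(R)+\zeta(p)R}$. Under the new measure, $S_i$ has drift $-\zeta'(p)$. So $\sup_{w\le R}|S_i(w)+\zeta'(p)w|\le\varepsilon R$ with probability tending to one. On this event the density is at most $e^{(\Delta(p)+p\varepsilon)R}$, which gives the bound on $P(E_i)$.

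Choose $c'>0$ with $P(A_i\ge c')\ge1/2$, and put
$$F_i=E_i\cap\{U_i\ge l^{-\zeta'(p)-2\varepsilon}\}\cap\{A_i\ge c'\}.$$
On $E_i$, the integral in (15) is at most $Re^{(\zeta'(p)+\varepsilon)R}$. Since $A_i$ is independent of $E_i$, Markov's inequality gives $P(F_i)\ge P(E_i)/3$ for large $l$. As $F_i\in\mathcal G_i$, the claim follows from (13). $\square$

**Lemma A.5.** *Suppose that $l\to\infty$ and $\log l=o(\log n)$. There are constants $b_n=l^{\,q-\kappa+o(1)}$ such that $P(\tau_i>u)\sim b_nu^{-q}$ along every sequence $u=n^{1/q+o(1)}$.*

*Proof.* Lemma A.4(a) with $p=q$, and (b) with $p=\theta$, give
$$P(\tau_i>u)=l^{\,q-\kappa+o(1)}u^{-q}=n^{-1+o(1)}.\tag{16}$$
We may therefore neglect any term that is $O(n^{-1-\delta})$ for some $\delta>0$.

Fix a small $\eta>0$ and put $y=n^{\eta/(4q)}$. The event $lU_iz_i^2\le y$ is overwhelming. So we may replace $\tau_i$ by $YZ_i$, where $Y=lU_iz_i^2\,1\{lU_iz_i^2\le y\}$.

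Split the rescaled cell into $n_1=\lceil n^{2\eta}\rceil$ equal pieces $J$, so that $YZ_i=\sum_JYG_JZ_J$. Note that $EG_J^q=1/n_1$. Fix $\varepsilon\in(0,1/2)$.

By the second bound in (14), applied to these pieces, the probability that two summands exceed $\varepsilon u/n_1$ is at most $Cn_1^2(n_1y/(\varepsilon u))^{q'}$. For small $\eta$ this is negligible, even after multiplication by $n_1$. Up to negligible terms, therefore,
$$\sum_JP(YG_JZ_J>u)\le P(\tau_i>u)\le\sum_JP\big(YG_JZ_J>(1-\varepsilon)u\big).$$

Call $J$ inner if its distance from the ends of the cell is at least $n^{-\eta}$. Then $\nu(\mathcal N_J)\le2n^{-\eta}$. Three further contributions to these sums are negligible for small $\eta$.

- By (2), the pieces that are not inner contribute at most $Cn^{-\eta}(y/u)^q$.
- By (12) and Lemma A.1, the events $\omega_J>\varepsilon$ for inner pieces contribute at most $Cn^{-\eta/2}(y/u)^q$.
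- The events $G_J>\sqrt u$ contribute at most $Cn_1(y/u)^qu^{-(q'-q)/2}$, since $EG_J^{q'}\le1$.

The last two bounds also hold with $Z_J^\circ$ in place of $Z_J$. We may thus replace $Z_J$ by $Z_J^\circ$, at the price of a factor $e^{\pm\varepsilon}$ in the threshold.

Now $Z_J^\circ$ is independent of $(Y,G_J)$, and $u/(YG_J)\ge\sqrt u/y\to\infty$ when $G_J\le\sqrt u$. So (12) applies uniformly. Put
$$b_n=d\sum_{J\text{ inner}}E(YG_J)^q.$$
Up to negligible terms, $P(\tau_i>u)$ lies between two multiples of $b_nu^{-q}$, whose factors tend to one as $n\to\infty$ and then $\varepsilon\to0$. Together with (16), this proves the lemma. $\square$

## APPENDIX B. THE PROOF OF THEOREM 3.3

*Brownian motion.* Here $\tau_i$ has the $F(1,l)$ distribution, with density $f(u)\propto u^{-1/2}(1+u/l)^{-(l+1)/2}$ and tail $\bar F$. The derivative of $2(1+u/l)f(u)$ is $-(1+1/u)f(u)$. So, uniformly in $l>2$ and $u\ge1$,
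$$\frac{f(u)}{\bar F(u)}=\frac{1+O(1/u)}{2(1+u/l)}.$$
Define $u_n$ by $n\bar F(u_n)=1$, and put $g_n=u_n/(2(1+u_n/l))$. Integrating the last display gives $u_n\sim l(n^{2/l}-1)$. Both $u_n$ and $g_n$ are of order $\log n$, and
$$n\bar F(u_nx^{1/g_n})\to1/x\qquad(x>0).$$

Choose $\delta>0$ so small that $P(\chi_l^2/l<\delta)\le(e\delta)^{l/2}\le n^{-3}$. For $i<j$,
$$P(\tau_i>u,\tau_j>u)\le n^{-3}+P(\tau_i>u)\,P(z_j^2>\delta u).$$
For $u\sim u_n$, the last factor is at most a negative power of $n$. So (7) holds for $Y_i=(\tau_i/u_n)^{g_n}$, with $L=l$. Consequently the $g_nD_j$ converge to independent standard exponential variables, and the size converges to $\alpha$.

*The general case.* By localization, we may assume that $\mu$, $\log\sigma$ and a Hölder seminorm of $\sigma$, of order $\eta\le1/2$, are bounded. Put $z_i=\sqrt n\,(W_{i/n}-W_{(i-1)/n})$. The Burkholder inequality with high moments gives
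$$\max_i|\sqrt n\,r_i-\sigma_{(i-1)/n}z_i|=O_P(n^{-\eta/2}).$$
Within a window, $\sigma$ varies by $O((l/n)^\eta)$. With probability tending to one, all window averages of the $z_j^2$ exceed $\delta$, and $\max_i z_i^2\le3\log n$.

Hence the values $\sqrt{\tau_i}$ for $X$ and for $W$ differ by $O_P(n^{-\eta/3})$, uniformly in $i$. As $g_n=O(\log n)$, the limit of the $g_nD_j$ is unchanged.

*Power.* Let $\iota$ be the cell of the jump. The jump dominates $r_\iota$, and $n\widehat\sigma_\iota^2/\sigma_{t_0}^2\to1$ in probability. So, with probability tending to one, the ratio at $\iota$ exceeds $(1+\varepsilon)u_n$, and the next $l$ ratios decrease.

Since $\iota$ is independent of $X$, the probability that one of these $l+1$ indices was among the top $k+2$ without the jump is $O(l/n)$. Therefore $g_nD_1$ diverges, while $g_nD_2,\dots,g_nD_{k+1}$ stay bounded in probability. $\square$

## APPENDIX C. THE PROOF OF THEOREM 4.1(b)

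Write $\Theta=\Theta(\beta)$. The main step is to show that, under the null,
$$\tau_{(1)}=l\,n^{\Theta+o_P(1)}.\tag{17}$$
The upper bound follows from Lemma A.4(a), with the minimizing $p$, and a union bound. The same argument shows that the maximum of $l+1$ given ratios is $O_P(l\,n^{\Theta-\varepsilon_0})$ for some $\varepsilon_0>0$, because $\beta<1$.

For the lower bound we use a second moment argument of the kind familiar from branching random walks. Elementary calculus gives two cases.

- If $\beta\kappa<1$, then $\Theta=(1-\beta\kappa)/q$. We take $p=\theta$ and $x=n^{\Theta-\varepsilon'}$, with a small $\varepsilon'>0$.
- If $\beta\kappa\ge1$, then $\Theta=-\beta\zeta'(p^*)$, where $\Delta(p^*)=1/\beta$. We take $p$ slightly below $p^*$ and $x=1$.

In both cases $\Delta=\Delta(p)$ exceeds $1$, and $n\,l^{-\Delta}x^{-q}$ grows like a positive power of $n$. The exponent of $x\,l^{-\zeta'(p)}$, as a power of $n$, is as close to $\Theta$ as we like.

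Take a block of $l$ consecutive indices. Let $Q$ count the indices in it for which $F_i$ occurs and $Z_iz_i^2>x$. By Lemma A.4(b),
$$EQ\ge c\,l\,P(E_i)\,x^{-q}.$$

Consider two indices $j<i$ in the block, and put $k=i-j$. On $E_j$ we have $S_j(\log k)\ge-\zeta'(p)\log k-\varepsilon R$. Write $S_j(\log k)=S'+S''$, where $S''$ is the contribution of $\Lambda$ from the intervals whose right endpoint exceeds $(i-1)/n$. These have measure $\log((2k-1)/k)\le\log2$.

Hence the event $S''\le\varepsilon R$ is overwhelming, and $Ee^{pS'}\le Ck^{-\zeta(p)}$. The variable $S'$, the event $E_i$ and the variable $Z_iz_i^2$ are independent. Markov's inequality and (13) give
$$P(E_j,\ E_i,\ Z_iz_i^2>x)\le Ck^{-\Delta}\,l^{2p\varepsilon}\,P(E_i)\,x^{-q}+O(n^{-10}).$$
Summing over the pairs, we get $EQ^2\le l^{3p\varepsilon}EQ$ for small $\varepsilon$ and large $n$. Therefore
$$P(Q>0)\ge\frac{(EQ)^2}{EQ^2}\ge l^{\,1-\Delta-6p\varepsilon}x^{-q}.$$
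If $Q>0$, some ratio in the block exceeds $x\,l^{\,1-\zeta'(p)-2\varepsilon}$.

Now define $\tau_i^\circ$ as in Lemma 3.1, with $L=l+1$. By (8) and Lemma A.1, the event that $l^{-\varepsilon}\le\tau_i/\tau_i^\circ\le l^\varepsilon$ for all $i$ is overwhelming. For the $\tau_i^\circ$, blocks separated by $3l$ indices are independent, and there are at least $n/(5l)$ such blocks.

For small $\varepsilon$ we have $n\,l^{-\Delta-6p\varepsilon}x^{-q}\to\infty$. So at least one block succeeds with probability tending to one, and then
$$\tau_{(1)}\ge x\,l^{\,1-\zeta'(p)-4\varepsilon}.$$
This proves (17).

Since $0<\alpha<1$, (17) forces $K_n=l\,n^{\Theta+o(1)}$. By Lemma A.3, the value inserted by the jump is
$$\tau^*=c_n^2\xi^2\,lU_\iota/s_\iota=l\,n^{-2\rho'+(1-\beta)m+o_P(1)}.$$
Hence $\tau^*/K_n=n^{2(\rho(\beta)-\rho')+o_P(1)}$. The original ratios $\tau_\iota,\dots,\tau_{\iota+l}$ are uniformly $o_P(K_n)$, by the remark after (17).

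We conclude from (9). If $\rho'<\rho(\beta)$, the test rejects with probability tending to one. If $\rho'>\rho(\beta)$, the probability that the jump changes its decision tends to zero. $\square$
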